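\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\err}{err}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ratio}{\mathsf{Ratio}}
\newcommand{\Minors}{\mathsf{Minors}}

\begin{document}

\title{On the permanent of random $(0,1)$-tensors of every density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $d\geq 3$ it is NP-complete to decide whether a $(0,1)$-tensor of order $d$ has a non-zero permanent. We show that the permanent of a random $(0,1)$-tensor of fixed order can nevertheless be approximated in polynomial time, whatever its density. Fix $d\geq 2$ and $K\geq 1$, and change the entries of the $n\times\dots\times n$ zero tensor to $1$, one at a time, in a uniformly random order. We give a randomized algorithm with running time $n^{O(K)}$ which, with probability $1-o(1)$, approximates the permanent of every tensor in this sequence within relative error $n^{-K}$. In other words, the perfect matchings of a random $d$-partite $d$-uniform hypergraph can be approximately counted from the moment its last isolated vertex disappears. At that moment the ratio of the mean of an entry to its standard deviation is about $\sqrt{\ln n/n^{d-1}}$.
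\end{abstract}

\maketitle

\section{Introduction}

Let $A=(a_{i_1\dots i_d})$ be a \emph{tensor of order $d$ and dimension $n$}, that is, an array of numbers whose $d$ indices range over $[n]=\{1,\dots,n\}$. Its \emph{permanent} \cite{DG} is
\[
\per(A)=\sum_{\sigma_2,\dots,\sigma_d}\ \prod_{i=1}^{n}a_{i\sigma_2(i)\dots\sigma_d(i)},
\]
where $\sigma_2,\dots,\sigma_d$ range over the permutations of $[n]$. When all entries are $0$ or $1$, this is the number of perfect matchings of the $d$-partite hypergraph whose edges are the positions of the ones.

For matrices, exact computation of the permanent is $\#$P-hard \cite{Val}, but Jerrum, Sinclair and Vigoda \cite{JSV} approximate it in randomized polynomial time whenever the entries are non-negative. For $d\geq3$ there is no such algorithm unless $\mathrm{NP}=\mathrm{RP}$, because three-dimensional matching is NP-complete \cite{Karp}. The known algorithms therefore need special inputs. Barvinok and Samorodnitsky \cite{BS} obtain a polynomial approximation factor when the entries lie in a fixed positive interval. Barvinok obtains a small relative error in quasi-polynomial time for tensors close to the all-ones tensor \cite{Bar1} and for diagonally dominant tensors \cite{Bar2}. The algorithms for sparse hypergraphs in \cite{KRS,SYZ} count matchings of all sizes, under restrictions on the structure or on the activity.

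A second line of work, motivated by boson sampling \cite{AA}, takes independent entries of variance $1$ and mean $\mu$, and asks how small $|\mu|$ may be. For matrices, Eldar and Mehraban \cite{EM} reached $1/\mathrm{polyloglog}(n)$, and Ji, Jin and Lu \cite{JJL} reached $1/\mathrm{polylog}(n)$. Koehler and Leung \cite{KL} recently reached about $n^{-1/3}$ for complex Gaussian entries and about $n^{-1/4}$ for subexponential entries. Our starting point is the paper of Nobakht-Kooshkghazi and Afshin \cite{NA}, who carried the bound $1/\mathrm{polylog}(n)$ over to tensors. Among their motivations are counting problems such as that of the $1$-factors of a hypergraph. These problems call for much smaller means. A Bernoulli entry with parameter $p$, rescaled to variance $1$, has mean $\sqrt{p/(1-p)}$, so an inverse polylogarithmic mean corresponds to an inverse polylogarithmic density. Perfect matchings, however, are already expected at $p\approx\ln n/n^{d-1}$, where isolated vertices disappear.

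Even the existence of perfect matchings at such densities, known as Shamir's problem, was open for almost thirty years. For random subhypergraphs of the complete hypergraph, Johansson, Kahn and Vu \cite{JKV} found the order of the threshold, and Frankston, Kahn, Narayanan and Park \cite{FKNP} gave a second proof, building on \cite{ALWZ}. Kahn \cite{K1,K2} proved that a perfect matching appears exactly when the last isolated vertex disappears, and determined the number of perfect matchings at that time up to a factor $\exp(o(n))$. For $d\geq 3$ we know of no earlier polynomial-time algorithm that approximates this number, near the threshold, even within a polynomial factor.

In this paper we approximate the permanent of a random $(0,1)$-tensor within a factor $1\pm n^{-K}$, in polynomial time, at all densities simultaneously. The order $d$ and the exponent $K$ are fixed, and the algorithm is randomized. Unlike \cite{NA}, we do not treat complex entries. The algorithm counts perfect matchings without producing one. As far as we know, finding one in polynomial time near the threshold is an open problem for $d\geq3$; compare \cite[Section 1.1]{Nen}.

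We do not expand the permanent in a power series. Instead we compute ratios of subpermanents by a truncated recursion, in the spirit of the correlation decay algorithms of \cite{Wei,BGKNT} and of the non-rigorous cavity analysis in \cite{MMR}. In the worst case, one step of this recursion can amplify errors. Our main observation is that the numerator and the denominator of each ratio are two independent random samples of the same list of smaller subpermanents. Consequently, the common part of their errors cancels, and the mean square error shrinks at each step by a factor of the order of the average degree. To use this we need rough bounds on the ratios that fail only with superpolynomially small probability. We prove them by combining ideas from \cite{JKV,K1,K2,MNSZ}, which are credited where they occur. As a by-product we obtain a self-contained proof of the $d$-partite counterpart of Kahn's hitting time theorem.

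Section 2 contains definitions and standard inequalities. Section 3 states the main theorem, fixes the parameters and outlines the proof. Sections 4 and 5 establish the rough bounds, and Section 6 analyzes the recursion. Section 7 gives the algorithm and proves the theorem, and Section 8 lists what remains open.

\section{Preliminary}

Throughout, $d\geq2$ is fixed, $J$ is the all-ones tensor, and $V_1,\dots,V_d$ are disjoint copies of $[n]$, called \emph{classes}. Their elements are \emph{vertices}. We write $+$ for a disjoint union of sets of vertices, and we identify a vertex $u$ with $\{u\}$.

\begin{definition}
A \emph{cell} is a set with exactly one vertex in each class. We index the entries of a tensor by cells. The \emph{hyperplane} of a vertex consists of the entries whose cells contain it. A \emph{perfect matching} is a set of $n$ disjoint cells, so that $\per(B)=\sum_M\prod_{e\in M}b_e$, the sum being over all perfect matchings $M$.
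\end{definition}

\begin{definition}
A set $S$ of vertices is \emph{balanced} if it has the same number of vertices in each class. In this case $B-S$ is the subtensor of $B$ formed by the cells that avoid $S$. A \emph{cavity of type $i$} is a set $T=S+u$, where $S$ is balanced and $u\in V_i\setminus S$. For such a $T$, we let $F_T$ be the family of sets $f$ consisting of one vertex $f_j\in V_j\setminus T$ for each $j\neq i$.
\end{definition}

With $T=S+u$ as above, expansion along the hyperplane of $u$ gives
\begin{equation}\label{expand}
\per(B-S)=\sum_{f\in F_T}b_{f+u}\,\per\bigl(B-(T+f)\bigr).
\end{equation}

\begin{definition}
Order the $n^d$ cells uniformly at random, and let $A_m$ have ones in the first $m$ cells and zeros elsewhere. The sequence $A_0,A_1,\dots,A_{n^d}$ is the \emph{random tensor process}.
\end{definition}

We use the following Chernoff bounds \cite[Chapter 2]{JLR}. If $X$ is binomial with mean $\mu$ and $a>0$, then
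\begin{equation}\label{chernoff}
\begin{gathered}
\PP(|X-\mu|\geq a)\leq2\exp\Bigl(-\frac{a^2}{2\mu+a}\Bigr),\qquad \PP(X\geq a)\leq\Bigl(\frac{3\mu}{a}\Bigr)^{a},\\
\PP\Bigl(X\leq\frac{\mu}{2}\Bigr)\leq\exp\Bigl(-\frac{\mu}{8}\Bigr),\qquad
\PP(X\leq a)\leq\exp\Bigl(-\mu+a+a\ln\frac{\mu}{a}\Bigr)\quad\text{if }a\leq\mu.
\end{gathered}
\end{equation}
We also use McDiarmid's inequality \cite{McD}. If $X$ is a function of $n$ independent variables, and changing one of them changes $X$ by at most $c$, then
\begin{equation}\label{mcd}
\PP(|X-\E X|\geq a)\leq2\exp\bigl(-2a^2/(nc^2)\bigr).
\end{equation}

\section{Summary of the main result}

\begin{theorem}\label{main}
Fix integers $d\geq2$ and $K\geq1$. There is a randomized algorithm $\mathscr P$ whose input is a $(0,1)$-tensor of order $d$ and dimension $n$, and whose running time is $n^{O(K)}$, with an implied constant depending only on $d$, such that the following holds. With probability $1-o(1)$ as $n\to\infty$, the random tensor process satisfies, for all $0\leq m\leq n^d$ simultaneously:
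\begin{enumerate}
\item[(i)] with probability at least $1-2^{-n}$ over the random choices of the algorithm,
\[
|\mathscr P(A_m)-\per(A_m)|\leq n^{-K}\per(A_m);
\]
\item[(ii)] $\per(A_m)>0$ if and only if $A_m$ has no zero hyperplane.
\end{enumerate}
\end{theorem}

Near the threshold, some subpermanents of $A_m$ vanish. We therefore work with a positive tensor and remove the perturbation at the end. Given a density $p\leq 1$, our parameters are
\begin{equation}\label{par}
\left\{
\begin{array}{l}
\Delta=pn^{d-1},\quad\text{always assumed to be at least }0.9\ln n,\\[3pt]
p_*=\lceil\ln n\rceil^2/n^{d-1},\qquad \bar p=\max(p,p_*),\qquad\bar\Delta=\bar p\,n^{d-1},\\[3pt]
\lambda=n^{-K-2d},\qquad\kappa=n^{-\lceil\sqrt{\ln\ln n}\,\rceil},\\[3pt]
\beta=n^{-1/2}\ \text{ if }p<p_*,\qquad\beta=0\ \text{ if }p\geq p_*,\\[3pt]
C_0=2\cdot400^d,\qquad C_1=(11C_0)^{d-1}.
\end{array}\right.
\end{equation}
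We always take $n$ large in terms of $d$ and $K$. In particular,
\begin{equation}\label{par2}
\bar\Delta\leq2\Delta^2,\qquad\beta\bar\Delta^2\leq\Delta^{-2}.
\end{equation}

\begin{definition}\label{model}
In the \emph{weighted model with density $p$}, the cells have independent weights $w_e$, equal to $1$, $\lambda$ and $0$ with probabilities $p$, $\bar p-p$ and $1-\bar p$. We put
\[
H=\{e:w_e=1\},\qquad G=\{e:w_e\neq0\}.
\]
The members of $H$ are \emph{edges}, the \emph{degree} of a vertex is the number of edges containing it, and $A$ is the indicator tensor of $H$. For a balanced set $S$ and a cell $e$ avoiding $S$, let
\[
Z(S)=\per\bigl((w+\kappa J)-S\bigr),\qquad r_S(e)=\Delta\,\frac{Z(S+e)}{Z(S)}.
\]
We abbreviate $Z=Z(\emptyset)$ and $r=r_\emptyset$.
\end{definition}

The term $\kappa J$ makes $\ln Z$ concentrated. The weights $\lambda$ give every vertex a short list of cells, compared with which the term $\kappa J$ is negligible.

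A set of vertices is \emph{small} if it has $O(\ln n)$ elements. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly in $p$ and in the deterministic small sets that it mentions. Polynomially many such events hold together w.o.p. The letter $C$ without a subscript denotes constants depending only on $d$.

The proof has four steps. In Section 4 we show that $Z$ is within a factor $\exp(o(n))$ of its mean. In Section 5 we deduce that $r_S(e)$ is of order $1$ for most cells, and that two subpermanents are comparable whenever the degrees around the deleted vertices are reasonable. In Section 6 we turn these rough bounds into estimates with error an arbitrary power of $1/n$. The recursion used there has depth $O(\ln n/\ln\Delta)$ and branching $\Delta^{O(1)}$, so it has polynomial size. In Section 7 we add random edges until the tensor becomes $J$, write $Z$ as a telescoping product of ratios, and show that $Z$ is close to $\per(A)$.

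Lemmas \ref{lower}, \ref{edges} and \ref{cells} are stated for a small balanced set $S$, and we write their proofs for $S=\emptyset$. This loses nothing. Deleting $S$ leaves independent weights with the same law in dimension $n-O(\ln n)$. It multiplies the expected degree by $1-o(1)$, which affects none of the estimates in those proofs.

\section{Estimation of $Z$ from below}

A probability measure $\nu$ on the subsets of a finite set $E$ is \emph{$(\ell,q)$-spread} if $\nu\{X:X\supseteq B\}\leq\ell q^{|B|}$ for every $B\subseteq E$. A \emph{$p$-random} subset of $E$ contains each element independently with probability $p$. The next lemma is a weighted form of the resampling step of Mossel, Niles-Weed, Sun and Zadik \cite{MNSZ}, which goes back to \cite{ALWZ,FKNP}.

\begin{lemma}\label{spread}
Let $\nu$ be $(\ell,q)$-spread, and let $W$ be a $p$-random subset of $E$, where $p>0$. With probability at least $1/2$ there is a $(2\ell,q)$-spread measure $\nu'$, depending on $W$, such that for all $\phi:E\to[0,\infty)$,
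\[
\sum_B\nu'(B)\prod_{e\in B}\phi(e)\leq8\ell\sum_X\nu(X)\prod_{e\in X}\frac{\one_W(e)+q\phi(e)}{p}.
\]
\end{lemma}

\begin{proof}
Put $\Lambda(Y)=\sum_{X\subseteq Y}\nu(X)p^{-|X|}$, and let $X_0\sim\nu$ be independent of $W$. Then $\PP(W\cup X_0=Y)=\Lambda(Y)\PP(W=Y)$ for every $Y$. Hence the event $\mathcal E=\{\Lambda(W\cup X_0)\geq1/4\}$ has probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ the set $W$ satisfies $\PP(\mathcal E\mid W)\geq1/2$. Fix such a $W$.

Sample $X_0$ conditioned on $\mathcal E$. Then choose $X\subseteq W\cup X_0$ with probability $\nu(X)p^{-|X|}/\Lambda(W\cup X_0)$, and let $\nu'$ be the law of $X\setminus W$. The conditioned set $X_0$ contains a given $B$ with probability at most $2\ell q^{|B|}$. Since $X\setminus W\subseteq X_0$, the measure $\nu'$ is $(2\ell,q)$-spread, and
\[
\nu'(B)\leq2\ell q^{|B|}\cdot4\sum_{X:\,X\setminus W=B}\nu(X)p^{-|X|}.
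\]
Multiply by $\prod_{e\in B}\phi(e)$ and sum over $B$.
\end{proof}

\begin{lemma}\label{lower}
Let $\delta>0$ be fixed, let $S$ be small and balanced, and put $n'=n-|S|/d$. Then w.o.p.
\[
\ln Z(S)\geq n'\bigl(\ln\Delta-(d-1)-\delta\bigr).
\]
\end{lemma}

\begin{proof}
Since $n(n-1)\cdots(n-k+1)\geq(n!)^{k/n}\geq(n/3)^k$, the uniform measure $\nu$ on perfect matchings is $(1,q)$-spread with $q=(3/n)^{d-1}$. Put
\[
p_2=p/\sqrt\Delta,\qquad p_1=p-p_2,\qquad\theta=q/p_2=3^{d-1}/\sqrt\Delta.
\]
Let $W_1$ and $W_2$ be independent $p_1$-random and $p_2$-random sets of cells, coupled with $H$ so that $W_1\cup W_2\subseteq H$. Define
\[
Y=\one_{W_1}+\theta\one_{W_2},\qquad\psi(s)=\ln\frac{\per(Y+\exp(s)J)}{(n!)^{d-1}p_1^n}.
\]
Apply Lemma \ref{spread} to $\nu$ and $W_1$, and then to the resulting measure $\nu'$ and $W_2$. Use $\phi=1$ in the second application and $\phi=(\one_{W_2}+q)/p_2$ in the first. With probability at least $1/4$ we get
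\[
1\leq16\sum_B\nu'(B)\prod_{e\in B}\frac{\one_{W_2}(e)+q}{p_2}\leq128\sum_M\nu(M)\prod_{e\in M}\frac{Y_e+\theta q}{p_1},
\]
that is, $\psi(\ln(\theta q))\geq-\ln128$. On the other hand, $\E\exp(\psi(\ln q))=(1+2q/p_1)^n$. So with probability at least $7/8$,
\[
\psi(\ln q)\leq\ln8+2nq/p_1=O(n/\ln n).
\]
The function $\psi$ is convex, $\kappa<\theta q$, and $\ln(1/\theta)\geq\frac13\ln\ln n$. Therefore, with probability at least $1/8$,
\[
\psi(\ln\kappa)\geq\psi(\ln(\theta q))-\frac{\ln(\theta q/\kappa)}{\ln(1/\theta)}\Bigl(\psi(\ln q)-\psi(\ln(\theta q))\Bigr)\geq-O\Bigl(\frac{n}{\sqrt{\ln\ln n}}\Bigr).
\]
Let $X=\ln\per(A+\kappa J)$. We have $Y+\kappa J\leq(1+\theta)(A+\kappa J)$ entrywise, $p_1=(1-o(1))p$, and $\ln n!\geq n\ln n-n$. Thus $X\geq n(\ln\Delta-(d-1)-o(1))$ with probability at least $1/8$.

Finally, $X$ is a function of the $n$ independent hyperplanes of the vertices of $V_1$, and changing one of them changes $X$ by at most $\ln(1+1/\kappa)\leq\ln^2n$. By \eqref{mcd}, $|X-\E X|\leq n^{2/3}$ w.o.p. So the lower bound on $X$, with a different $o(1)$, holds w.o.p. Since $\ln Z\geq X$, the lemma follows.
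\end{proof}

\section{Approximation of $r_S(e)$}

In this section we estimate $r_S(e)$ first for most edges, then for most cells, and finally bound it for every cell. We begin with some facts about degrees.

\begin{definition}
Let $U$ be a set of vertices. A vertex $v\notin U$ is \emph{$U$-low} if it lies in fewer than $\Delta/100$ edges that avoid $U$, and \emph{low} if it is $\emptyset$-low. It is \emph{$U$-regular} if it is not $U$-low, it lies in at most $10\Delta$ edges that avoid $U$, and no cell of $G$ that avoids $U$ contains both $v$ and a $U$-low vertex.

For a cavity $T$, a member of $F_T$ is \emph{normal} if none of its vertices is $T$-low, and \emph{regular} if all its vertices are $T$-regular.
\end{definition}

These notions depend only on the weights of the cells that avoid $U$ or $T$. A $U$-low vertex is $U'$-low for every $U'\supseteq U$ that does not contain it.

\begin{lemma}\label{degrees}
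Let $U$ be small, and let $\gamma>0$ be fixed.
\begin{enumerate}
\item[(a)] W.o.p. every vertex outside $U$ lies in between $\bar\Delta/2$ and $2\bar\Delta$ cells of $G$ that avoid $U$, and any two vertices lie together in at most $\gamma\Delta$ edges.
\item[(b)] A given vertex is $U$-low with probability at most $\exp(-0.9\Delta)\leq n^{-0.8}$, even after conditioning on the weight of one cell.
\item[(c)] W.o.p. at most $\beta n$ vertices are $U$-low, and at most $n^{2/3}$ vertices outside $U$ are not $U$-regular.
\end{enumerate}
\end{lemma}

\begin{proof}
A vertex outside $U$ lies in $(1-o(1))n^{d-1}$ cells that avoid $U$, and two vertices lie together in at most $n^{d-2}$ cells. So (a) and (b) follow from \eqref{chernoff}, since $\bar\Delta\geq\ln^2n$ and $(1+\ln100)/100<0.06$. Also, a degree exceeds $10\Delta$ with probability at most $\exp(-\Delta)$.

If $p\geq p_*$, these bounds show that w.o.p. all vertices outside $U$ are $U$-regular. Suppose that $p<p_*$. The hyperplanes within one class are independent. So by \eqref{chernoff}, w.o.p. at most $\sqrt n$ vertices are $U$-low and at most $\sqrt n$ have degree above $10\Delta$. By (a), only $O(\sqrt n\ln^2n)$ vertices then fail to be $U$-regular.
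\end{proof}

The next bound comes from Radhakrishnan's entropy proof of Br\'egman's theorem \cite{Rad}, with the random times of Linial and Luria \cite{LL}. An inequality of this kind is used for the same purpose in \cite{K1}.

\begin{lemma}\label{entropy}
For every $\delta>0$ there is $\gamma=\gamma(d,\delta)>0$ with the following property. Let $B$ be a non-negative tensor whose entries sum to $nD$. Suppose that, for any two vertices, the entries whose cells contain both sum to at most $\gamma D$. Then $\per(B)\leq D^n\exp(-(d-1-\delta)n)$.
\end{lemma}

\begin{proof}
Assume that $\per(B)>0$. Choose a perfect matching $M$ with probability $\prod_{e\in M}b_e/\per(B)$, and let $M_v$ be its cell containing $v$. Give the vertices $v\in V_1$ independent uniform times $t_v\in[0,1]$, and reveal the cells $M_v$ in decreasing order of time. Let $N_v$ be the sum of $b_e$ over the cells $e\ni v$ that are disjoint from all cells revealed before $M_v$. Any probability vector $(\pi_e)$ on a set of cells satisfies $\sum\pi_e\ln(b_e/\pi_e)\leq\ln\sum b_e$. So the chain rule for the entropy $\mathsf H$ gives
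\[
\ln\per(B)=\mathsf H(M)+\sum_{v\in V_1}\E\ln b_{M_v}\leq\sum_{v\in V_1}\E\ln N_v.
\]
Condition on $M$ and on $t_v=t$. A cell $e\ni v$ that meets $d$ different cells of $M$ contributes to $N_v$ with probability $t^{d-1}$. Every other cell shares two vertices with some cell of $M$, and all such cells together have weight at most $nd^2\gamma D$. By Jensen's inequality,
\[
\frac1n\ln\per(B)\leq\int_0^1\ln\Bigl(\frac1n\sum_{v\in V_1}\E[N_v\mid t_v=t]\Bigr)dt\leq\ln D+\int_0^1\ln(t^{d-1}+d^2\gamma)\,dt.
\]
The last integral tends to $-(d-1)$ as $\gamma\to0$.
\end{proof}

\begin{lemma}\label{edges}
Let $\delta\in(0,1)$ be fixed, and let $S$ be small and balanced. W.o.p. the sum of $|r_S(e)-1|$ over the edges $e$ that avoid $S$ is at most $\delta n\Delta$.
\end{lemma}

\begin{proof}
Let $s=\pm\delta/8$ and $F\subseteq H$. Obtain $B$ from $w+\kappa J$ by multiplying the entries in $F$ by $1+s$. W.o.p. $|H|=(1+o(1))n\Delta$, and the entries outside $H$ sum to $o(1)$. So the entries of $B$ sum to $nD$, where
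\[
\frac D\Delta=1+\frac{s|F|}{n\Delta}+o(1)\geq\frac13.
\]
By Lemma \ref{degrees}(a), w.o.p. the hypothesis of Lemma \ref{entropy} holds for any fixed $\gamma$. Apply Lemmas \ref{lower} and \ref{entropy} with $s^2/3$ in place of $\delta$. W.o.p., for all $F$ simultaneously,
\[
\frac1n\ln\frac{\per(B)}Z\leq\frac{s|F|}{n\Delta}+s^2.
\]
Now choose $M$ with probability $\prod_{e\in M}(w_e+\kappa)/Z$, and put
\[
\pi=\frac1n\E_M|M\cap F|=\frac{1+\kappa}{n\Delta}\sum_{e\in F}r(e)\leq1.
\]
Since $\per(B)/Z=\E_M(1+s)^{|M\cap F|}$, Jensen's inequality gives
\[
\frac1n\ln\frac{\per(B)}Z\geq\pi\ln(1+s)\geq s\pi-s^2.
\]
It follows that $s\sum_{e\in F}(r(e)-1)\leq3s^2n\Delta$. Take $F=\{e\in H:s(r(e)-1)>0\}$, and add the inequalities for the two signs of $s$.
\end{proof}

We next pass from edges to all cells. The edges at one vertex form a sample of size only about $\Delta$, which gives a polynomially small failure probability at best. We therefore sample at $k$ vertices at once.

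\begin{lemma}\label{cells}
Let $\delta\in(0,1)$ be fixed, and let $S$ be small and balanced. W.o.p. all but at most $\delta n^d$ cells $e$ avoid $S$ and satisfy $1/2\leq r_S(e)\leq2$.
\end{lemma}

\begin{proof}
Fix an integer $k\geq2$. For a sequence $e_1,\dots,e_k$ of cells, let $v_i$ be the vertex of $e_i$ in $V_1$, and let $S_i=\bigcup_{j\neq i}e_j$. If the cells are disjoint, put
\[
B_i=\bigl\{e\ni v_i:\ e\cap S_i=\emptyset,\ |\ln Z(S_i+e)-\ln Z(S_i+e_i)|>1/2\bigr\}.
\]
Call the sequence a \emph{witness} if it consists of disjoint edges and, for each $i$,
\[
|B_i|\geq\delta n^{d-1}/4,\qquad|B_i\cap H|\leq\delta\Delta/8.
\]
The sets $B_i$ are determined by the weights of the cells that avoid $v_1,\dots,v_k$. They are pairwise disjoint and contain none of the $e_j$. By \eqref{chernoff}, a given sequence is a witness with probability at most $p^k\exp(-k\delta\Delta/32)$. Hence
\begin{equation}\label{witness}
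\E[\text{number of witnesses}]\leq(n\Delta)^k\exp(-k\delta\Delta/32).
\end{equation}

Let $\eta>0$ be small in terms of $k$ and $\delta$, and let $\mathcal G$ be the following event.
\begin{enumerate}
\item[(G1)] For every $I\subseteq V_1$, the number of edges meeting $I$ differs from $|I|\Delta$ by at most $\eta n\Delta$.
\item[(G2)] For every balanced $U$ with $|U|\leq dk$, all but at most $\eta|H|$ edges $e$ avoid $U$ and satisfy $|\ln r_U(e)|\leq1/(20k)$.
\end{enumerate}
This event holds w.o.p. For (G1) use \eqref{chernoff} and a union bound over the $2^n$ sets $I$. For (G2) use Lemmas \ref{edges} and \ref{degrees}(a).

Call a cell \emph{bad} if $|\ln r(e)|>\ln2$, and \emph{good} if $|\ln r(e)|\leq1/20$. Fix weights for which $\mathcal G$ holds and more than $\delta n^d$ cells are bad. We show that there are many witnesses. Choose $e_1,\dots,e_k$ independently and uniformly from $H$. At least $\delta n/2$ vertices of $V_1$ lie in at least $\delta n^{d-1}/2$ bad cells each. By (G1), all the $v_i$ are such vertices with probability at least $(\delta/4)^k$.

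Call a cell $e$ \emph{$i$-stable} if $e$ and the $e_j$ with $j\neq i$ are pairwise disjoint, and
\[
\bigl|\ln\bigl(\Delta^{k-1}Z(S_i+e)/Z(e)\bigr)\bigr|\leq1/20.
\]
Add the $e_j$ to $e$ one at a time and use (G2). This shows that every fixed cell, whether or not it is an edge, is $i$-stable with probability at least $1-k\eta$. Moreover, the set of $i$-stable cells is independent of $e_i$. Consequently, for each $i$, each of the following fails with probability $O(k\eta/\delta)$:
\begin{itemize}
\item $e_i$ is good and $i$-stable;
\item at most $\delta n^{d-1}/4$ cells containing $v_i$ are not $i$-stable;
\item at most $\delta\Delta/8$ edges containing $v_i$ fail to be both good and $i$-stable.
\end{itemize}
The first claim is immediate, and the second follows from Markov's inequality. For the third, (G1) shows that at most $2\eta n\Delta$ edges meet vertices of $V_1$ of degree above $2\Delta$. So $v_i$ is such a vertex with probability at most $4\eta$, and it equals any other given vertex with probability at most $4/n$. The expected total number of edges that fail to be good and $i$-stable is at most $(k+1)\eta|H|$, and Markov's inequality applies again.

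For small $\eta$, all these events occur together, for all $i$, with probability at least $\frac12(\delta/4)^k$. When they do, every $i$-stable cell $e$ satisfies
\[
\bigl|\ln Z(S_i+e)-\ln Z(S_i+e_i)-\ln r(e)\bigr|\leq3/20.
\]
So $B_i$ contains all bad $i$-stable cells through $v_i$, and no good $i$-stable cell. The sequence is then a witness. Since $|H|\geq n\Delta/2$, there are at least $\frac12(\delta n\Delta/8)^k$ witnesses.

By \eqref{witness}, the probability that $\mathcal G$ holds and more than $\delta n^d$ cells are bad is at most $2(8/\delta)^kn^{-k\delta/40}$. As $k$ is arbitrary, the lemma follows.
\end{proof}

To bound $r_S(e)$ for every cell, we replace the vertices of $e$ one at a time. This device is due to Johansson, Kahn and Vu \cite{JKV}, and is also used in \cite{K1,K2}.

\begin{lemma}\label{upper}
Let $S$ be small and balanced. W.o.p. every cell $e$ that avoids $S$ satisfies $r_S(e)\leq C_0\lambda^{-j(e)}$, where $j(e)$ is the number of low vertices in $e$.
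\end{lemma}

\begin{proof}
Fix a small constant $\eta>0$. Let $e$ avoid $S$, let $v\in e\cap V_i$, and let $v'\in V_i$. Consider the sets $f$ with one vertex in each class other than $V_i$. Let $N$ consist of those $f$ for which the cell $f+v'$ meets $S+e$ or satisfies $r_{S+e}(f+v')<1/2$. Call $v'$ a \emph{substitute} for $v$ in $e$ if $|N|\leq\eta n^{d-1}$. A substitute lies outside $S+e$. By Lemma \ref{cells} with $\delta=\eta^2$, w.o.p. there are at least $(1-\eta)n$ substitutes for every pair $(e,v)$.

The set $N$ is independent of the hyperplane of $v$. So, given that $v'$ is a substitute, \eqref{chernoff} shows that
\[
|\{f\in N:f+v\in H\}|\leq\Delta/200,\qquad|\{f\in N:f+v\in G\}|\leq\bar\Delta/4,
\]
except with probability $(600\eta)^{\Delta/200}+(12\eta)^{\bar\Delta/4}$. The sum of these probabilities over all $(e,v,v')$ is below any prescribed power of $1/n$ if $\eta$ is small enough. Assume that none of these exceptions occurs, and that every vertex lies in at least $\bar\Delta/2$ cells of $G$.

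Let $e'$ be obtained from $e$ by replacing $v$ with a substitute $v'$. Expanding $Z(S+e')$ along $v$, we get
\[
\frac{Z(S+e')}{Z(S+e)}\geq\frac1\Delta\sum_{f\notin N}w_{f+v}\,r_{S+e}(f+v')\geq\frac1{2\Delta}\sum_{f\notin N}w_{f+v}.
\]
The right side is at least $1/400$ if $v$ is not low, and at least $\lambda/8$ in every case. Replace the $d$ vertices of $e$ in turn. This produces at least $(1-\eta)^dn^d$ distinct cells $e''$ with
\[
r_S(e'')\geq400^{-d}\lambda^{j(e)}r_S(e).
\]
By Lemma \ref{cells}, w.o.p. one of them has $r_S(e'')\leq2$.
\end{proof}

One consequence is that the terms $\kappa$ in an expansion are negligible. Let $S$ be small and balanced, and let $T=S+u$. By Lemma \ref{upper}, w.o.p. $\kappa\sum_{f\in F_T}Z(T+f)\leq C_0\kappa n^d\lambda^{-d}Z(S)$. So \eqref{expand} gives, w.o.p.,
\begin{equation}\label{neglect}
\sum_{f\in F_T}w_{f+u}Z(T+f)=\bigl(1-n^{-\omega(1)}\bigr)Z(S).
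\end{equation}
A second consequence is the rough bound that the algorithm will use.

\begin{lemma}\label{compare}
Let $T$ be a small cavity. W.o.p. $Z(T+f)\leq C_1Z(T+f')$ for all normal $f\in F_T$ and all regular $f'\in F_T$.
\end{lemma}

\begin{proof}
Change $f'$ into $f$ one vertex at a time. A non-trivial step compares $Z(S+v)$ with $Z(S+v')$, where $S\supseteq T$, the vertex $v$ is not $T$-low, and $v'$ is $T$-regular. Expansion along $v'$ gives
\[
\frac{Z(S+v)}{Z(S+v')}=\frac1\Delta\sum_{g\in F_{S+v+v'}}(w_{g+v'}+\kappa)\,r_{S+v'}(g+v).
\]
If $w_{g+v'}\neq0$, then $g+v$ contains no $T$-low vertex, and hence no low vertex. By Lemma \ref{upper}, the ratio is at most
\[
\frac{C_0}\Delta\bigl(10\Delta+\lambda n^{d-1}+\kappa n^{d-1}\lambda^{-d}\bigr)\leq11C_0.
\]
There are at most $d-1$ steps, and only polynomially many sets $S+v'$ occur.
\end{proof}

\section{Approximation of $Z(S+u)/Z(S+u')$}

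A \emph{query} is a triple $(S,u,u')$, where $u,u'\notin S$ lie in the same class and $S+u$ is balanced. If $u\neq u'$, then $T=S+u+u'$ is a cavity, and \eqref{expand} gives
\begin{equation}\label{rec}
\frac{Z(S+u)}{Z(S+u')}=\frac{\sum_{f\in F_T}(w_{f+u'}+\kappa)Z(T+f)}{\sum_{f\in F_T}(w_{f+u}+\kappa)Z(T+f)}.
\end{equation}
The same numbers $Z(T+f)$ occur in both sums. They are independent of the hyperplanes of $u$ and $u'$, and they are needed only up to a common factor. This suggests the following two procedures. All their random choices are independent.

\medskip
\noindent\textbf{Procedure $\Ratio(S,u,u',t)$}, for a query $(S,u,u')$ and an integer $t\geq0$.
\begin{enumerate}
\item[1.] If $t=0$ or $u=u'$, return $1$. Also return $1$ if, for $u$ or for $u'$, the number of cells of $G$ that contain it and avoid $S$ is zero or exceeds $2\bar\Delta$.
\item[2.] Put $T=S+u+u'$, obtain numbers $\hat x(f)$ from $\Minors(T,t-1)$, and return
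\[
\sum_{f\in F_T}w_{f+u'}\hat x(f)\Big/\sum_{f\in F_T}w_{f+u}\hat x(f).
\]
\end{enumerate}

\noindent\textbf{Procedure $\Minors(T,t)$}, for a cavity $T$ of type $i$.
\begin{enumerate}
\item[1.] If fewer than half of the members of $F_T$ are regular, put $\hat x\equiv1$ and stop. Otherwise choose a regular $f^*\in F_T$ uniformly at random.
\item[2.] For $f\in F_T$ and $j\neq i$, let $S_j=T\cup\{f_l:l<j\}\cup\{f^*_l:l>j\}$, where $l\neq i$, and put
\[
y(f)=\prod_{j\neq i}\Ratio(S_j,f_j,f_j^*,t).
\]
\item[3.] Let $\hat x(f)$ be the point nearest to $y(f)$ in the interval $[1/C_1,C_1]$ if $f$ is regular, in $(0,C_1]$ if $f$ is normal but not regular, and in $(0,\infty)$ otherwise.
\end{enumerate}

When $\Ratio$ calls $\Minors$, only the at most $4\bar\Delta$ values $\hat x(f)$ with a non-zero coefficient are computed. In the analysis we imagine that all of them are computed. Define
\[
\err_t(S,u,u')=\ln\Ratio(S,u,u',t)-\ln\frac{Z(S+u)}{Z(S+u')}.
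\]
This depends only on the random choices of the procedure and on the weights of the cells that avoid $S$.

Put
\[
Q=2K+14d,\qquad L=1+\lceil2(Q+4)\ln n/\ln\Delta\rceil.
\]
Then $L=o(\ln n)$, so all the sets below are small. For $0\leq t\leq L$ let
\[
a_t=\max\E\bigl[\err_t(S,u,u')^2\bigr],\qquad b_t=\max\E\bigl[\err_t(S,u,u')^2\,\one\{u\text{ is $S$-low}\}\bigr],
\]
where both maxima are over the queries with $|S|\leq d(L-t+1)$.

By induction, $|\ln\Ratio(S,u,u',t)|\leq(2d)^t\ln(n^d/\lambda)\leq n$ for $t\leq L$. The logarithm of the true ratio has absolute value at most $n\ln(2/\kappa)$. Hence we always have
\begin{equation}\label{crude}
|\err_t(S,u,u')|\leq n^2.
\end{equation}
In particular, an event of probability $n^{-\omega(1)}$ contributes $n^{-\omega(1)}$ to $a_t$ and $b_t$.

For a small cavity $T$, let $\mathcal A_T$ be the event that the conclusion of Lemma \ref{compare} holds, at least half of the members of $F_T$ are regular, and at most $\beta n$ vertices are $T$-low. It is determined by the cells that avoid $T$, and it holds w.o.p. by Lemmas \ref{degrees} and \ref{compare}. On $\mathcal A_T$, for a run of $\Minors(T,t)$, put
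\begin{gather*}
x(f)=\frac{Z(T+f)}{Z(T+f^*)},\qquad\xi(f)=\ln\frac{\hat x(f)}{x(f)},\\
\sigma^2=\frac1{|F_T|}\sum_{f\in F_T}\xi(f)^2,\qquad\sigma_*^2=\frac1{|F_T|}\sum_{f\text{ not normal}}\xi(f)^2.
\end{gather*}

\begin{lemma}\label{minors}
If $0\leq t\leq L$ and $|T|\leq d(L-t)+2$, then a run of $\Minors(T,t)$ satisfies
\[
\E[\sigma^2\one_{\mathcal A_T}]\leq Ca_t,\qquad\E[\sigma_*^2\one_{\mathcal A_T}]\leq C(b_t+\beta a_t).
\]
\end{lemma}

\begin{proof}
On $\mathcal A_T$, the true value $x(f)$ lies in the interval used in step 3. So that step does not increase the logarithmic error. The true ratios corresponding to step 2 telescope to $x(f)$. Hence
\[
\xi(f)^2\leq d\sum_{j\neq i}\err_t(S_j,f_j,f_j^*)^2,
\]
and $|S_j|=|T|+d-2\leq d(L-t+1)$. Given weights in $\mathcal A_T$, each value of $f^*$ has probability at most $2/|F_T|$. At the cost of a factor $2$, we may therefore take both $f$ and $f^*$ uniform on $F_T$, independent of each other and of the weights. The first inequality follows.

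If $\beta=0$, then $\sigma_*=0$ on $\mathcal A_T$. Otherwise it suffices to bound, for each pair $j,l\neq i$,
\[
\E\bigl[\err_t(S_j,f_j,f_j^*)^2\,\one\{f_l\text{ is $T$-low}\}\,\one_{\mathcal A_T}\bigr].
\]
If $l=j$, a $T$-low vertex $f_j$ is $S_j$-low, so this is at most $b_t$. If $l>j$, the query does not involve $f_l$, and averaging over $f_l$ gives at most $2\beta a_t$. If $l<j$, then $f_l\in S_j$, so the error is independent of the hyperplane of $f_l$. Dropping $\one_{\mathcal A_T}$ and using Lemma \ref{degrees}(b), we get at most $\beta a_t$.
\end{proof}

The next lemma is the central estimate of the paper.

\begin{lemma}\label{contract}
For $1\leq t\leq L$,
\[
a_t\leq\frac C\Delta a_{t-1}+C\bar\Delta\,b_{t-1}+n^{-\omega(1)},\qquad b_t\leq C\beta\bar\Delta\,a_{t-1}+n^{-\omega(1)}.
\]
\end{lemma}

\begin{proof}
Fix a query with $|S|\leq d(L-t+1)$. If $u=u'$ the error is zero, so assume that $u\neq u'$ and put $T=S+u+u'$. Lemma \ref{minors} applies to $\Minors(T,t-1)$. Let $\mathcal F$ be generated by the weights of the cells that avoid $T$ and by all random choices of $\Minors(T,t-1)$. It determines $\mathcal A_T$, $x$ and $\hat x$. The weights $w_{f+u}$ and $w_{f+u'}$, for $f\in F_T$, are independent of $\mathcal F$.

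On $\mathcal A_T$ define
\[
D_u=\ln\frac{\sum_fw_{f+u}\hat x(f)}{\sum_fw_{f+u}x(f)},\qquad\Xi_u=\sum_f\one\{w_{f+u}\neq0\}\,\xi(f)^2,
\]
with $D_u=0$ if all the weights vanish, and define $D_{u'}$ and $\Xi_{u'}$ likewise. The quotient is a weighted average of the numbers $\exp(\xi(f))$ with $w_{f+u}\neq0$, so
\begin{equation}\label{trivial}
D_u^2\leq\Xi_u.
\end{equation}
By Lemma \ref{degrees}(a), \eqref{neglect} and \eqref{rec}, w.o.p.
\begin{equation}\label{diff}
\bigl|\err_t(S,u,u')-(D_{u'}-D_u)\bigr|\leq n^{-\omega(1)}.
\end{equation}

Condition on $\mathcal F$, and assume $\mathcal A_T$. Let $N\subseteq F_T$ be the set of normal members, and put
\[
\rho=\sum_{f\in N}\hat x(f)\Big/\sum_{f\in N}x(f).
\]
We show that $D_u$ is close to $\ln\rho$, which is the same for $u$ and $u'$. Both $x$ and $\hat x$ are at most $C_1$ on $N$, and at least $1/C_1$ on the regular members. So both sums defining $\rho$ lie between $|F_T|/(2C_1)$ and $C_1|F_T|$, and $|\hat x-x|\leq C_1|\xi|$ on $N$. It follows that
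\begin{equation}\label{rho}
\frac1C\leq\rho\leq C,\qquad|\rho-1|+|\ln\rho|\leq C\sigma,\qquad\sum_{f\in N}\bigl(\hat x(f)-\rho x(f)\bigr)^2\leq Cn^{d-1}\sigma^2.
\end{equation}
Let $\mathcal N$ be the event that $w_{f+u}=0$ for all $f\in F_T\setminus N$, and that $w_{f+u}=1$ for at least $\Delta/10$ regular $f$.

First consider the contribution of $\mathcal N$. Put
\[
P=\sum_{f\in N}w_{f+u}\hat x(f),\qquad P'=\rho\sum_{f\in N}w_{f+u}x(f).
\]
On $\mathcal N$ we have $P,P'\geq\Delta/C$, and so $|D_u-\ln\rho|=|\ln(P/P')|\leq C|P-P'|/\Delta$. By the choice of $\rho$, the difference $P-P'$ has conditional mean zero. The weights are independent and have variance at most $2p$. So \eqref{rho} gives $\E[(P-P')^2\mid\mathcal F]\leq C\Delta\sigma^2$, and
\begin{equation}\label{nice}
\E\bigl[(D_u-\ln\rho)^2\one_{\mathcal N}\mid\mathcal F\bigr]\leq C\sigma^2/\Delta.
\end{equation}

Next consider the complement of $\mathcal N$. We have $|F_T\setminus N|\leq\beta n^{d-1}$. The number of regular $f$ with $w_{f+u}=1$ is binomial with mean at least $0.4\Delta$, even if one $f$ is omitted. Thus $\mathcal N$ fails with probability at most
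\[
\pi=\beta\bar\Delta+\exp(-\Delta/20),
\]
and this remains true after conditioning on $w_{f+u}$ for one $f\in N$. Therefore the event that $w_{f+u}\neq0$ and $\mathcal N$ fails has probability at most $\bar p\pi$ for $f\in N$, and at most $\bar p$ for $f\notin N$. By \eqref{par2}, $\bar\Delta\pi\leq1/\Delta$. Using \eqref{trivial} and \eqref{rho}, we obtain
\begin{equation}\label{notnice}
\E\bigl[(D_u-\ln\rho)^2\one_{\mathcal N^c}\mid\mathcal F\bigr]\leq C\pi\sigma^2+2\bar\Delta(\pi\sigma^2+\sigma_*^2)\leq C\sigma^2/\Delta+2\bar\Delta\sigma_*^2.
\end{equation}

The bounds \eqref{nice} and \eqref{notnice} also hold for $u'$, and $\ln\rho$ cancels in $D_{u'}-D_u$. So \eqref{crude}, \eqref{diff} and Lemma \ref{minors} give
\[
\E[\err_t(S,u,u')^2]\leq\frac C\Delta a_{t-1}+C\bar\Delta(b_{t-1}+\beta a_{t-1})+n^{-\omega(1)}.
\]
Since $\beta\bar\Delta\leq1/\Delta$, this proves the first inequality.

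If $\beta=0$, the second inequality follows from \eqref{crude} and Lemma \ref{degrees}(b). Suppose that $\beta=n^{-1/2}$. The event that $u$ is $S$-low is independent of $\mathcal F$. It has probability at most $\beta$, even given one of the weights $w_{f+u}$ or $w_{f+u'}$. Hence, on $\mathcal A_T$,
\[
\E\bigl[(\Xi_u+\Xi_{u'})\one\{u\text{ is $S$-low}\}\mid\mathcal F\bigr]\leq2\beta\bar\Delta\sigma^2.
\]
Now apply \eqref{crude}, \eqref{trivial}, \eqref{diff} and Lemma \ref{minors}.
\end{proof}

\begin{lemma}\label{top}
Let $v\in V_1$ and $T=\{v\}$. The procedure $\Minors(T,L)$ computes all the numbers $\hat x(f)$ in time $n^{O(K)}$. Except with probability $O(n^{-9d-1})$, the event $\mathcal A_T$ holds and $|\xi(f)|\leq n^{-K-2d}$ for every $f\in F_T$.
\end{lemma}

\begin{proof}
By Lemma \ref{contract} and \eqref{par2}, there is $\epsilon_n=n^{-\omega(1)}$ such that
\[
a_t\leq C\Delta^{-1}a_{t-1}+C\Delta^{-2}a_{t-2}+\epsilon_n\qquad(2\leq t\leq L).
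\]
By \eqref{crude}, $a_0,a_1\leq n^4$. Since $\Delta\to\infty$, induction gives $a_t\leq n^4\Delta^{-(t-1)/2}+2\epsilon_n$. In particular, $a_L\leq2n^{-Q}$. Lemma \ref{minors} now shows that
\[
\E\Bigl[\one_{\mathcal A_T}\sum_{f\in F_T}\xi(f)^2\Bigr]\leq Cn^{d-1-Q},
\]
and Markov's inequality gives the stated probability.

Each call of $\Ratio$ makes at most $4d\bar\Delta\leq\Delta^3$ further calls, and performs $n^{O(d)}$ other operations. We use exact rational arithmetic. The bit length grows by a factor $\Delta^{O(1)}$ at each level. The total time is therefore $n^{O(d)}\Delta^{O(L)}$, which is $n^{O(K)}$ because $\Delta\leq n^{d-1}$.
\end{proof}

\section{The algorithm}

We first describe a procedure $\mathscr Q_p$ that takes a $(0,1)$-tensor $A$ and a rational density $p$ satisfying \eqref{par}. It evaluates a telescoping product over single cells, like the one analyzed in \cite{JKV}.

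\medskip
\noindent\textbf{Procedure $\mathscr Q_p(A)$.}
\begin{enumerate}
\item[1.] Put $R=n^{5d}$ and $p_k=p+k(1-p)/R$ for $0\leq k\leq R$. Give each cell with $a_e=1$ the label $U_e=0$. Give the other cells independent uniform labels $U_e\in(p,1]$.
\item[2.] Let $w^{(k)}_e$ be $1$ if $U_e\leq p_k$, let it be $\lambda$ if $p_k<U_e\leq p_*$, and let it be $0$ otherwise. If, for some $k$, the tensors $w^{(k-1)}$ and $w^{(k)}$ differ in more than one cell, return $0$.
\item[3.] If $w^{(k-1)}=w^{(k)}$, put $\rho_k=1$. Otherwise let $v\in V_1$ belong to the cell in which they differ. Run $\Minors(\{v\},L)$ on $w^{(k)}$, with the parameters belonging to the density $p_k$, and put
\[
\rho_k=\sum_f\bigl(w^{(k-1)}_{f+v}+\kappa\bigr)\hat x(f)\Big/\sum_f\bigl(w^{(k)}_{f+v}+\kappa\bigr)\hat x(f).
\]
\item[4.] Return $(1+\kappa)^n(n!)^{d-1}\prod_{k=1}^R\rho_k$.
\end{enumerate}

Only the position of each label among the rationals $p_k$ and $p_*$ is needed. So all random choices are finite, and they can be simulated by fair bits with exponentially small error. If the entries of $A$ are independent Bernoulli variables with parameter $p$, then $w^{(k)}$ follows the weighted model with density $p_k$. We use the notation of Definition \ref{model} for $w=w^{(0)}$.

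\begin{lemma}\label{product}
If the entries of $A$ are independent Bernoulli variables with parameter $p$, then $|\ln\mathscr Q_p(A)-\ln Z|\leq2n^{-K-d}$, except with probability $O(n^{-3d})$.
\end{lemma}

\begin{proof}
Step 2 returns $0$ with probability at most $n^{2d}/R=n^{-3d}$. Imagine that $\Minors$ is run for all $Rn$ pairs $(k,v)$. By a union bound, the conclusion of Lemma \ref{top} holds in all these runs, except with probability $O(n^{-4d})$.

Let $Z_k=\per(w^{(k)}+\kappa J)$, so that $Z_0=Z$ and $Z_R=(1+\kappa)^n(n!)^{d-1}$. If $w^{(k-1)}$ and $w^{(k)}$ differ only in the hyperplane of $v$, their expansions along $v$ involve the same subpermanents. So $Z_{k-1}/Z_k$ is given by the formula for $\rho_k$ with $x$ in place of $\hat x$. Hence
\[
|\ln\rho_k-\ln(Z_{k-1}/Z_k)|\leq2\max_f|\xi(f)|\leq2n^{-K-2d}.
\]
Each cell changes its weight at most once, so at most $n^d$ factors contribute an error.
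\end{proof}

It remains to compare $Z$ with $\per(A)$. Call $w$ \emph{tidy} if every vertex lies in an edge and, for every low vertex $v$ and every cell $f+v\in G$, the set $f$ is a regular member of $F_{\{v\}}$.

\begin{lemma}\label{unsmooth}
In the weighted model, the following holds w.o.p.: if $w$ is tidy, then $\per(A)=(1-O(n^{-K-d}))Z$.
\end{lemma}

\begin{proof}
Every perfect matching that is not contained in $H$ has a cell outside $H$. Hence
\[
0\leq1-\frac{(1+\kappa)^n\per(A)}Z\leq\sum_{e\notin H}(w_e+\kappa)\frac{Z(e)}Z.
\]
By Lemma \ref{upper}, the term of a cell $e\notin G$ is at most $\kappa C_0\lambda^{-d}\leq\lambda$, and the term of a cell $e\in G\setminus H$ with no low vertex is at most $2C_0\lambda$. Suppose that $e=f+v\in G\setminus H$ with $v$ low. Choose an edge $f'+v$. Both $f$ and $f'$ are regular, so Lemma \ref{compare} gives $Z(e)\leq C_1Z(f'+v)\leq C_1Z$. This term is therefore at most $2C_1\lambda$. The sum is $O(n^d\lambda)=O(n^{-K-d})$, and $(1+\kappa)^n=1+n^{-\omega(1)}$.
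\end{proof}

\begin{lemma}\label{tidy}
With probability $1-o(1)$, the random tensor process has the following property. Whenever $A_m$ has no zero hyperplane, we have $m\geq0.9\,n\ln n$, and the tensor $w^{(0)}$ built by $\mathscr Q_{m/n^d}(A_m)$ is tidy with conditional probability at least $7/8$.
\end{lemma}

\begin{proof}
Let $H$ be a set of $m$ edges, and put $\Delta=m/n$. Call a vertex \emph{weak} if its degree is less than $\Delta/50$. Two distinct vertices are \emph{close} in a set of cells if they lie in one of its cells, or in two of its cells that intersect. Call $H$ \emph{typical} if:
\begin{itemize}
\item all degrees are at most $10\Delta$;
\item any two vertices lie together in at most $\Delta/100$ edges;
\item at most $n^{1/3}$ vertices are weak, and no two weak vertices are close in $H$.
\end{itemize}

Suppose that $H$ is typical, has no isolated vertex, and satisfies $\Delta\geq0.9\ln n$. For any $v$, every $\{v\}$-low vertex is weak. So $w^{(0)}$ is tidy unless two weak vertices are close in $G$. If $m/n^d\geq p_*$, then $G=H$. Otherwise each cell outside $H$ belongs to $G$ independently, with probability at most $p_*$. A given pair of vertices then lies in an expected $O(\ln^2n/n)$ new cells, and each vertex has $O(\ln^2n)$ neighbors in $H$. Summing over the possible intermediate vertices, we see that two given weak vertices become close with probability $O(\ln^4n/n)$. There are at most $n^{2/3}$ such pairs, so $w^{(0)}$ is tidy with probability $1-o(1)$.

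Now generate the process from independent uniform arrival times in $[0,1]$, and let $H(s)$ be the set of cells that have arrived by time $s$. Put $s_0=0.91\ln n/n^{d-1}$. The vertices of $V_1$ are isolated in $H(s_0)$ independently, each with probability $n^{-0.91-o(1)}$. So with probability $1-o(1)$, the set $H(s_0)$ has an isolated vertex and at least $0.9\,n\ln n$ edges. It remains to show that, with probability $1-o(1)$, all later sets are typical.

Let $s=2^js_0\leq1$ for an integer $j\geq0$, and put $s'=\min(2s,1)$ and $D=sn^{d-1}$. By \eqref{chernoff}, the following hold except with probability $O(1/n)$. Every $H$ with $H(s)\subseteq H\subseteq H(s')$ has $0.99D\leq\Delta\leq2.01D$. All degrees in $H(s')$ are at most $9.9D$. Any two vertices lie together in at most $D/200$ cells of $H(s')$.

A vertex that is weak in such an $H$ has degree less than $D/24$ in $H(s)$. Call vertices with the latter property \emph{thin}. By \eqref{chernoff}, a vertex is thin with probability at most $\exp(-0.8D)\leq n^{-0.72}$, and this bound remains valid if $o(n^{d-1})$ of its cells are ignored. So more than $n^{1/3}$ vertices are thin with probability $O(n^{-0.05})$.

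The expected number of cells, and of intersecting pairs of cells, in $H(s')$ is $O(nD^2)$. Condition on one such configuration, and take two of its vertices. Ignore the cells of the configuration and the cells that contain both vertices. The remaining degrees are independent, so both vertices are thin with probability at most $\exp(-1.6D)$. Thus two thin vertices are close in $H(s')$ with probability $O(nD^2\exp(-1.6D))=O(n^{-0.4})$. A union bound over the $O(\ln n)$ values of $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let the input $A$ have $m$ ones. If $A$ has a zero hyperplane, or if $m<0.9\,n\ln n$, the algorithm $\mathscr P$ returns $0$. Otherwise it returns the median of $10n+1$ independent runs of $\mathscr Q_{m/n^d}(A)$. By Lemma \ref{top}, its running time is $n^{O(K)}$ on every input.

Fix $m\geq0.9\,n\ln n$, and put $p=m/n^d$. Call a run of $\mathscr Q_p(A)$ \emph{successful} if
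\[
\per(A)>0\qquad\text{and}\qquad|\mathscr Q_p(A)-\per(A)|\leq n^{-K}\per(A).
\]
Let $\mathcal B$ be the event that $w^{(0)}$ is tidy and the run is not successful. If the entries of $A$ are independent Bernoulli variables with parameter $p$, Lemmas \ref{product} and \ref{unsmooth} give $\PP(\mathcal B)=O(n^{-3d})$. The most likely number of ones is $m$, so it occurs with probability at least $1/(n^d+1)$. Given this number, $A$ has the law of $A_m$. Hence $\PP(\mathcal B)=O(n^{-2d})$ for the input $A_m$.

By Markov's inequality and a union bound over $m$, with probability $1-O(n^{-d})$ the process satisfies $\PP(\mathcal B\mid A_m)\leq1/8$ for all $m\geq0.9\,n\ln n$. Suppose that it also has the property in Lemma \ref{tidy}.

If $A_m$ has a zero hyperplane, then $\mathscr P(A_m)=\per(A_m)=0$. Otherwise $m\geq0.9\,n\ln n$, and each run is successful with conditional probability at least $3/4$. In particular $\per(A_m)>0$, which proves (ii). By \eqref{mcd}, more than half of the runs are successful except with probability $2\exp(-10n/8)\leq2^{-n}$. This proves (i).
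\end{proof}

\begin{corollary}
Fix $d\geq2$ and $K\geq1$. Let $p=p(n)\in[0,1]$ be arbitrary, and let $A$ have independent Bernoulli entries with parameter $p$. The algorithm $\mathscr P$, which is not given $p$, satisfies
\[
\PP\bigl(|\mathscr P(A)-\per(A)|\leq n^{-K}\per(A)\bigr)=1-o(1),
\]
where the probability is over $A$ and the random choices of the algorithm.
\end{corollary}

\begin{proof}
The tensor $A$ has the law of $A_m$, where $m$ is binomial and independent of the process.
\end{proof}

As in \cite{JJL,NA}, an inverse polynomial error yields an approximation scheme.

\begin{corollary}
For fixed $d\geq2$ and any $p=p(n)$, there is a randomized PTAS for the permanent of a tensor with independent Bernoulli entries of parameter $p$, which succeeds with probability $1-o(1)$ over the input and its own random choices.
\end{corollary}

\begin{proof}
If the required relative error $\varepsilon$ is at least $1/n$, use $\mathscr P$ with $K=1$. Otherwise $n<1/\varepsilon$, and the permanent can be computed exactly in time depending only on $d$ and $\varepsilon$.
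\end{proof}

\section{Conclusion}

For random $(0,1)$-tensors of fixed order, no lower bound on the mean is needed: the permanent can be approximated within any fixed inverse polynomial error, in randomized polynomial time, at every density. Several questions remain. We do not know whether the algorithm can be derandomized, or whether its running time can be made polynomial in $1/\varepsilon$ for superpolynomially small $\varepsilon$. Our estimates also do not give a way to find or sample a perfect matching. The usual reduction from sampling to counting deletes linearly many vertices, chosen adaptively, whereas our bounds concern the deletion of $O(\ln n)$ prescribed vertices.

\end{document}
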